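# Traps in Loop-Graphs: Which Singularities Hurt GBP

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation converges to a unique fixed point whenever the interactions are weak enough. Generalized belief propagation (GBP) need not, and the usual safeguard is to choose a non-singular region graph. We ask which singular region graphs actually misbehave, and answer the question for loop-graphs with positive pairwise factors on a common finite alphabet. The only obstruction is a set of loops that we call a "trap," whose presence can be tested in polynomial time. A loop-graph has no trap if and only if, for all sufficiently weak interactions, damped parent-to-child GBP converges from every positive initialization to the same positive beliefs. The same condition decides whether the free energy has a single local minimum for all sufficiently weak interactions. Tilings of closed surfaces are singular but have no trap, whereas the squares of a cubic lattice of side at least two form one. Asymptotically, a loop-graph without traps can contain 5/6 of these squares and no more, compared to at most 2/3 for a non-singular one.

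## 1 INTRODUCTION

The behavior of GBP (Yedidia et al., 2005) depends heavily on the region graph it is given. As a guide, Welling et al. (2005) proposed *non-singularity*: with uniform factors, message passing should have no fixed point besides uniform beliefs. For region graphs made of loops, edges and nodes, they showed that singularity occurs exactly when some set of loops covers each of its edges at least twice. Later methods for choosing loops start from this result (Gelfand & Welling, 2012; Furtlehner & Decelle, 2016).

The criterion does not say whether an algorithm can ever be led to the extra fixed point. It rejects the set of all triangles in a large complete graph, but it equally rejects the squares of a periodic grid, a classical approximation in statistical physics. A natural test is to ask for what ordinary belief propagation provides on every graph, namely global convergence to one fixed point when the interactions are weak (Ihler et al., 2005; Mooij & Kappen, 2007). Which sets of loops keep this guarantee?

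We give a necessary and sufficient condition, which does not depend on the alphabet size or on the amount of damping. It also characterizes uniqueness of the local minimum of the free energy at weak interactions, so it applies to algorithms other than message passing. A variant tells us when the free energy with uniform factors has no barriers. These conditions admit many more loops than non-singularity does, and we determine how many.

Our starting point is an observation of Lage-Castellanos et al. (2011): for Ising models without fields, the symmetric GBP equations are those of a parity-check code whose bits are edges and whose checks are loops. In this language the singular configurations are stopping sets (Di et al., 2002). Cycles of degree-two bits are known to control the stability of density evolution, and the cases distinguished by Pradhan et al. (2016) are the closest precedent for our conditions. Their analysis concerns a monotone recursion near its zero-error fixed point. Here we need global statements for arbitrary alphabets and fields, where GBP is not monotone, and we must handle minima on the boundary of the belief polytope. For homogeneous Ising models on planar lattices, Votyakov (2026) describes explicitly where the solution reaches that boundary at strong coupling.

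## 2 GBP ON LOOP-GRAPHS

Let $G=(V,E)$ be a finite simple graph. Each node $i$ carries a variable $x_i\in\mathbb Z_q$, $q\ge2$, and

$$p(\mathbf x)\propto\exp\Big(\sum_e\theta_e(x_e)+\sum_i\theta_i(x_i)\Big)$$

with real $\theta$. Following Mooij & Kappen (2007), we measure the *strength* of a function of two variables by

$$\|\phi\|=\tfrac14\max_{x,x',y,y'}\big[\phi(x,y)+\phi(x',y')-\phi(x,y')-\phi(x',y)\big].$$

This seminorm ignores single-variable terms, and equals $|J|$ for an Ising coupling $J$. The strength of the model is $\max_e\|\theta_e\|$, which leaves the $\theta_i$ unrestricted. Every function on an edge splits into single-variable terms and an *interaction*, meaning a function with zero row and column sums. Logarithms of beliefs and messages are taken modulo constants.

A *loop-graph* is specified by a set $\mathcal L$ of distinct cycles of $G$, called loops. Its regions are the loops $f$, edges $e$ and nodes $i$. Loops are parents of their edges, and edges are parents of their nodes. If $e$ lies on $d_e$ loops, then the counting numbers are $c_f=1$ and $c_e=1-d_e$, while $c_i$ makes the counting numbers of the regions containing $i$ sum to one.

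Beliefs $b_R$ are *consistent* if parents marginalize to their children. On the polytope of consistent beliefs, zeros included, the free energy is

$$F(b)=-H(b)-\sum_e\langle\theta_e,b_e\rangle-\sum_i\langle\theta_i,b_i\rangle,\qquad H=\sum_Rc_RH_R,$$

where $H_R$ is the entropy of $b_R$. Writing $I_e$ for the mutual information of $b_e$, we have

$$H=\sum_iH_i-\sum_eI_e+\sum_fK_f,\qquad K_f=H_f-\sum_{i\in f}H_i+\sum_{e\in f}I_e.\tag{1}$$

For $e\in f$, let $b_{f\setminus e}$ be the Markov chain on the path $f\setminus e$ with the given edge beliefs. Its entropy exceeds $H_f$ by its divergence from $b_f$, so

$$K_f=I_e-\mathrm{KL}(b_f\,\|\,b_{f\setminus e})\le I_e.\tag{2}$$

GBP maintains real log-messages $\mu_{fe}(x_e)$ and $\mu_{ei}(x_i)$, which define

$$\begin{aligned}
\log b_i&=\theta_i+\sum_{e\ni i}\mu_{ei},\\
\log b_e&=\theta_e+\sum_{f\ni e}\mu_{fe}+\sum_{i\in e}\Big(\theta_i+\sum_{e'\ni i,\,e'\ne e}\mu_{e'i}\Big),\\
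\log b_f&=\sum_{e\in f}\Big(\theta_e+\sum_{g\ni e,\,g\ne f}\mu_{ge}\Big)+\sum_{i\in f}\Big(\theta_i+\sum_{e\ni i,\,e\notin f}\mu_{ei}\Big).
\end{aligned}\tag{3}$$

One iteration is $\mu\leftarrow\mu+\alpha\Delta$, with a fixed step $0<\alpha<1$ and

$$\Delta_{ei}=\log\frac{b_e(x_i)}{b_i(x_i)},\qquad \Delta_{fe}=\log\frac{b_f(x_e)}{b_e(x_e)}-\sum_{i\in e}\Delta_{e'i}.\tag{4}$$

In the last sum, $e'$ is the other edge of $f$ at $i$. This is the parent-to-child rule, with fresh edge-to-node messages in the denominator and damping applied at the end of the sweep.

We will use Birkhoff's theorem (Birkhoff, 1957; Seneta, 1981, ch. 3). It says that a positive matrix $A$ acts on positive vectors with Lipschitz constant exactly $\tanh\|\log A\|$, when distance is the oscillation (maximum minus minimum) of the log-ratio. Consequently

$$\tanh\|\log AA'\|\le\tanh\|\log A\|\,\tanh\|\log A'\|,$$

with logarithms taken entrywise. Up to single-variable terms, $\mu_{fe}+\Delta_{fe}$ is the logarithm of a product of matrices along $f\setminus e$. In a model of strength at most $J$, the strengths $u_{fe}=\|\mu_{fe}\|$ therefore satisfy

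$$u(t+1)\le(1-\alpha)u(t)+\alpha T(u(t)),\tag{5}$$

$$\tanh T_{fe}=\prod_{e'\in f\setminus e}\tanh n_{e'f},\qquad n_{ef}=J+\sum_{g\ni e,\,g\ne f}u_{ge}.\tag{6}$$

## 3 TRAPS

A nonempty set $S$ of loops is a *stopping set* if every edge of a loop in $S$ lies on at least two loops in $S$. The criterion of Welling et al. (2005) for non-singularity is that no stopping set exists.

For any set $S$ of loops, call an edge a *seam* if it lies on exactly two of them. The *seam graph* $\Gamma(S)$ is the multigraph with vertex set $S$ in which each seam joins its two loops. A cycle of $\Gamma(S)$, possibly of length two, is a *ring*.

**Definition** A *trap* is a stopping set $S$ such that every component of $\Gamma(S)$ contains at most one ring. The trap is *deep* if $\Gamma(S)$ contains no ring.

For example, the four triangles of $K_4$ form a stopping set but not a trap, because their seam graph is again $K_4$. The ten triangles of $K_5$ have no seams and form a deep trap.

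**Theorem 1** For any loop-graph, any $q\ge2$ and any $0<\alpha<1$, the following are equivalent.

(a) There is no trap.

(b) There is a $J>0$ such that, for every model of strength at most $J$, the beliefs of GBP converge from all initial messages to the same positive, consistent limit.

(c) There is a $J>0$ such that, for every model of strength at most $J$, the free energy has exactly one local minimum.

When these hold and $J$ is small, the limit in (b) is the minimum in (c).

**Theorem 2** Let all factors be uniform. There is no deep trap iff every consistent $b$ is joined to the uniform beliefs by a continuous path on which $F$ never increases. In that case the uniform beliefs are the only positive stationary point of $F$.

In particular, the extra fixed points that make $K_4$ singular must have zeros. The next three sections prove these theorems.

## 4 REDUCTION RULES

Traps can be detected with two operators acting on the set of remaining loops. They serve as a test, and we do not claim that they preserve fixed points.

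**Peel** Delete a loop having an edge that lies on no other remaining loop. Choose one such edge as its *key*. This is the step used by Welling et al. (2005).

**Cut** Delete all loops of a ring in the seam graph of the remaining loops. The seams of the ring are its keys. The Cut is *braced* if the component containing the ring contains another ring.

**Theorem 3** There is no deep trap iff all loops can be deleted by Peel and Cut. There is no trap iff all loops can be deleted by Peel and braced Cut. In both cases the operators may be applied greedily, so the tests take polynomial time.

**Proof:** A nonempty set admitting neither Peel nor Cut is a deep trap, and one admitting neither Peel nor braced Cut is a trap.

Conversely, let $S$ be a stopping set and consider the first step that deletes some $f\in S$. It cannot be a Peel. If a current seam has one of its two loops in $S$, then the other is in $S$ too. Hence the whole current component of $f$ is a subgraph of $\Gamma(S)$. The Cut shows that $S$ is not a deep trap, and if it is braced, that $S$ is not a trap. □

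Given a complete deletion, let $B_k$ be the *block* of loops removed at step $k$, and let $P_k$ be its set of keys. Then $|P_k|=|B_k|$, and no loop of a later block contains an edge of $P_k$. Let $Q$ be the set of keys of all the Cuts.

## 5 MESSAGE PASSING

For a subgraph $\Gamma'$ of a seam graph, define the *non-backtracking matrix* by $(Nz)_{fe}=\sum z_{ge'}$, where the sum runs over the seams $e'\ne e$ of $\Gamma'$ at $f$, and $g$ is the other loop on $e'$. Then $(N^k\mathbf 1)_{fe}$ counts the non-backtracking walks of $k$ steps from $f$ that do not begin with $e$.

### 5.1 Decay of strong messages

Section 6 will need a slight extension of (6). For $\tau\ge0$, put $\tau_e=\tau$ on $Q$ and $\tau_e=0$ elsewhere, and let

$$n_{ef}=J+\frac{\sum_{g\ni e,\,g\ne f}u_{ge}+\tau_eu_{fe}}{1+\tau_e}.\tag{7}$$

**Theorem 4** Fix a complete deletion by Peel and braced Cut, and define $T$ using (7). For every $\eta>0$ there is an $\epsilon>0$ such that, when $J,\tau\le\epsilon$, every nonnegative sequence satisfying (5) has $\limsup u_{fe}(t)\le\eta$ for all $f,e$.

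**Proof:** Call a quantity *negligible* if it has the property asserted for $u_{fe}$. Finite sums of negligible quantities are negligible. If $n_{e'f}$ is negligible, then so is $u_{fe}$ for every $e\ne e'$, because $T_{fe}\le n_{e'f}$.

We first show by induction on $k$ that $u_{fe}$ is negligible for $f\in B_k$, except possibly when $e$ is the key of a Peel that deletes $f$. By the induction hypothesis, every message from an earlier block to an edge of a remaining loop has negligible strength. For a Peel with key $e$, this makes $n_{ef}$ negligible, which suffices.

For a braced Cut, take the component containing the ring and prune leaves until none is left. The result $\Gamma'$ is connected, has minimum degree at least two, and has a vertex of degree at least three. Restrict $u$ and $N$ to the pairs $(f,e)$ with $e$ a seam of $\Gamma'$. Every long non-backtracking walk meets a vertex of degree at least three, so $N^m\mathbf 1\ge2\cdot\mathbf 1$ for some $m$. The positive vector $z=\sum_{l<m}N^l\mathbf 1$ then satisfies $Nz\ge\rho z$ for some $\rho>1$.

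Let $\omega(u)=-\log\tanh u$, and define $U^a$ by $\omega(U^a)=az$. Choose $a_0$ so large that $U^{a_0}\le\eta$. Note that $\omega(u)\sim2e^{-2u}$ as $u\to\infty$. For $0<a\le a_0$, the entries of $U^a$ are therefore at least some $\eta_0>0$ and differ from each other by at most some constant $C$. Since $\log\omega$ is Lipschitz on $[\eta_0,\infty)$, there is a $\delta>0$ with $\omega(u+\delta)>\omega(u)/\rho$ on that interval.

Take $\epsilon$ so small that $C\epsilon\le\delta/2$ and, for all large $t$,

$$n_{ef}\le\frac\delta2+\frac{u_{ge}+\tau_eu_{fe}}{1+\tau_e}$$

whenever $e$ joins $f$ and $g$ in $\Gamma'$. Insert these bounds in (6) and omit the factors outside $\Gamma'$. This gives a continuous monotone map $T'$ which can replace $T$ in (5) for large $t$. It satisfies

$$\omega\big(T'_{fe}(U^a)\big)\ge\sum\omega(U^a_{ge'}+\delta)>a(Nz)_{fe}/\rho\ge az_{fe},$$

so $T'(U^a)<U^a$ in every coordinate.

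At any given time $u(t)\le U^a$ for some $a>0$, and for large $t$ this bound persists. Thus $\bar u=\limsup u(t)$ is finite and $\bar u\le T'(\bar u)$. Take the largest $a\le a_0$ with $\bar u\le U^a$. Then $\bar u\le T'(U^a)<U^a$, which forces $a=a_0$. So the strengths along $\Gamma'$ are negligible. Each loop of the ring now has two negligible inputs $n_{ef}$, and hence all its outputs are negligible. This completes the induction.

Finally, treat the Peels in reverse order. If $f$ has key $e$, choose another edge $e'\in f$. The input $n_{e'f}$ involves only $J$, $u_{fe'}$, and messages to $e'$ from earlier and later blocks. All of these are now negligible, so $u_{fe}$ is too. □

### 5.2 Convergence of weak messages

The single-variable parts of the messages may still be arbitrarily large. They also contain a redundancy (Domínguez et al., 2011), which we remove first.

Moving a term $a(x_i)$ from $\theta_e$ to $\theta_i$, and subtracting it from $\mu_{ei}$, changes no belief. We may therefore assume that each $\theta_e$ is an interaction. Split $\mu_{fe}=w_{fe}+\sum_{i\in e}h_{fei}(x_i)$, where $w_{fe}$ is an interaction. With $e,e'$ the two edges of $f$ at $i$, put

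$$s_{fi}=h_{fei}+h_{fe'i},\qquad r_{ei}=\mu_{ei}-\sum_{f\ni e}h_{fei}.$$

By (3), the terms in $x_i$ of $\log b_i$, $\log b_e$ and $\log b_f$ are respectively

$$A_i=\theta_i+\sum_{e\ni i}r_{ei}+\sum_{f\ni i}s_{fi},\quad A_{ei}=A_i-r_{ei},\quad A_{fi}=A_i-r_{ei}-r_{e'i}-s_{fi}.\tag{8}$$

So the beliefs depend only on $(w,s,r)$, and GBP is a map of these coordinates. All their values are attained, for instance with $h_{fei}=s_{fi}/2$.

**Theorem 5** Let the node degrees, loop lengths and numbers $d_e$ be at most $D$. There is an $\eta>0$, depending only on $D,q,\alpha$, with the following property. In a model of strength at most $\eta$, all runs of GBP that reach $\max\|\mu_{fe}\|\le\eta$ converge to the same positive, consistent beliefs.

**Proof:** The set $\Omega=\{\max\|w_{fe}\|\le\eta\}$ is closed and convex. It is invariant for small $\eta$, because $\tanh T_{fe}\le\tanh^2(D\eta)$ on it.

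Suppose first that $w=0$ and all $\theta_e=0$. By (4) and (8), $\Delta_{ei}=-r_{ei}$ and $\Delta_{fe}=-\sum_{i\in e}s_{fi}$. Thus $w$ stays zero and

$$s_{fi}\leftarrow(1-2\alpha)s_{fi},\qquad r_{ei}\leftarrow(1-\alpha)r_{ei}+\alpha\sum_{f\ni e}s_{fi}.$$

If we now vary a single $w_{ge'}$, every path $f\setminus e$ still has an edge without interaction, so its matrix product has rank one. The Jacobian in the order $(w,s,r)$ is therefore block lower triangular, with scalar diagonal blocks $1-\alpha$, $1-2\alpha$, $1-\alpha$.

At any point, the entries of the Jacobian are fixed affine combinations of the probabilities $b_f(x_f|x_e)$ and $b_e(x_e|x_i)$, with boundedly many nonzero entries per row. Hence the off-diagonal blocks are bounded, uniformly in $s$, $r$ and the $\theta_i$. In the norm $\max(|w|_\infty,\kappa|s|_\infty,\kappa^2|r|_\infty)$ with $\kappa$ small, these triangular matrices are uniform contractions.

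Now restore interactions of strength $O(\eta)$. An interaction satisfies $|w|_\infty\le4\|w\|$, so each conditional probability changes by $O(\eta)$. For small $\eta$, GBP is thus a contraction on $\Omega$ and has a unique fixed point $(w,s,r)$ there.

It remains to check that its beliefs are consistent. Since $w$ is fixed, $\log(b_f(x_e)/b_e(x_e))=\sum_{i\in e}a_{fei}(x_i)$ for some functions $a_{fei}$. The term in $x_i$ of $\Delta_{fe}$ is $y_{fei}=a_{fei}-\Delta_{e'i}$. Since $s$ and $r$ are fixed,

$$y_{fei}+y_{fe'i}=0,\qquad \Delta_{ei}=\sum_{f\ni e}y_{fei}.$$

Writing $|a|$ and $|y|$ for the largest oscillations, we get $|a|\le(D+1)|y|$. On the other hand, for $e=\{i,j\}$,

$$\log\frac{b_f(x_i)}{b_i(x_i)}=a_{fei}+\Delta_{ei}+\log\sum_{x_j}b_e(x_j|x_i)\exp a_{fej}(x_j).$$

By Birkhoff's theorem the last term has oscillation $O(\eta)|a|$. Subtracting the same identity for $e'$ shows that $y_{fei}-y_{fe'i}=2y_{fei}$ has oscillation $O(\eta)|a|$. For small $\eta$ this forces $y=0$, and so $a=0$ and $\Delta=0$. □

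Together, Th.3, Th.4 and Th.5 prove (a) ⇒ (b).

### 5.3 Growth of messages in a trap

The next theorem proves (b) ⇒ (a).

**Theorem 6** Let $S$ be a trap and $J>0$, or a deep trap and $J\ge0$. Take $\theta_e=2J[x_i=x_j]$ and $\theta_i=0$. From suitable finite initial messages, GBP drives $b_e(x_i\ne x_j)$ to zero on every edge of $S$.

**Proof:** Take $\mu_{ei}=0$ and $\mu_{fe}=2u_{fe}[x_i=x_j]$ with $u\ge0$. This form is preserved by the update. Multiplying eigenvalues along each path shows that (5) holds with equality if $T$ is redefined by

$$\omega(T_{fe})=\sum_{e'\in f\setminus e}\omega(n_{e'f}),\qquad \omega(u)=\log\frac{e^{2u}+q-1}{e^{2u}-1}\sim qe^{-2u},$$

with $n$ as in (6). This $T$ is monotone. For a lower bound we may therefore set the messages from loops outside $S$ to zero.

Let $N$ be the non-backtracking matrix of $\Gamma(S)$, indexed by all pairs $e\in f\in S$. In a component with at most one ring, two vertices are joined by at most two non-backtracking walks of a given length. So $N$ has spectral radius at most one, and it is nilpotent for a deep trap. Choose $\rho$ strictly between the spectral radius and $e^{2J}$. Then $z=\sum_k\rho^{-k}N^k\mathbf 1$ is positive and $Nz<\rho z$.

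Define $U^a$ by $\omega(U^a)=az$ and let $a\to0$. At $U^a$, a seam $e$ between $f$ and $g$ has $\omega(n_{ef})=(e^{-2J}+o(1))az_{ge}$. Every other edge lies on at least three loops of $S$, and has $\omega(n_{ef})=O(a^2)$. Hence

$$\omega(T(U^a))=a\big(e^{-2J}Nz+o(1)\big)<az,$$

that is, $T(U^a)>U^a$, for all $a$ up to some $a_0>0$.

Start from $U^{a_0}$, so that $u(t)\ge U^{a_0}$ for all $t$. If $\liminf u(t)\ge U^a$ with $a\le a_0$, then $\liminf u(t)\ge T(U^a)>U^a$. The infimum of such $a$ is therefore zero. So all $u_{fe}$ with $f\in S$ tend to infinity. □

## 6 FREE ENERGY

### 6.1 A descent path

The following construction pairs each loop with an edge to form a conditional entropy, as in the convexity arguments of Heskes (2006). Here it is applied to one block at a time.

**Theorem 7** If there is no deep trap and all factors are uniform, then the paths of Th.2 exist, and the uniform beliefs are the only positive stationary point.

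**Proof:** Fix a complete deletion. By (1),

$$H=\sum_iH_i-\sum_{e\text{ not a key}}I_e-\sum_kD_k,\qquad D_k=\sum_{e\in P_k}I_e-\sum_{f\in B_k}K_f.$$

Pair each $f\in B_k$ with a distinct key $e(f)\in f\cap P_k$. In a ring this can be done in either direction. Then (2) gives $D_k=\sum_f\mathrm{KL}(b_f\|b_{f\setminus e(f)})\ge0$.

Call $B_k$ *relaxed* if each of its beliefs $b_f$ is the Markov distribution on the forest $f\setminus P_k$ with the given node and edge beliefs. In a relaxed ring, each $b_f$ makes its two arcs independent, so both loops on a key give it the same product marginal. A relaxed block has $D_k=0$. Its beliefs, including those of its keys, are determined by its nodes and its other edges. For fixed node beliefs they are polynomials in the beliefs of those edges.

As a function of the beliefs of $B_k$ and $P_k$ alone,

$$-D_k=\text{const}+\begin{cases}H_f&\text{for a Peel,}\\ \sum_{f\in B_k}(H_f-H_{e(f)})&\text{for a Cut.}\end{cases}\tag{9}$$

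Conditional entropy is concave, so $D_k$ is convex.

The path now proceeds in stages. In stage $k$, move the beliefs of $B_k$ and $P_k$ linearly to their relaxed values. Meanwhile keep $B_{k-1},\dots,B_1$ relaxed, recomputing them in that order. Later blocks are unaffected, and $D_k$ decreases monotonically to zero. After the last block, move the edges that are not keys linearly to the products of their node beliefs, keeping all blocks relaxed. Each $I_e$ is convex on this segment and ends at zero. All beliefs are now products. Finally, move the node beliefs linearly to uniform, keeping all beliefs products. The entropy never decreases.

Suppose $b$ is a positive stationary point whose blocks before $B_k$ are relaxed. The initial derivative of $H$ in stage $k$ is at least $D_k$, so $D_k=0$. Hence $b_f=b_{f\setminus e}$ for every $f\in B_k$ and $e\in f\cap P_k$. By positivity, $\log b_f$ is a sum of edge terms with no interaction on these keys, so $B_k$ is relaxed. The last two stages show in the same way that the other edges are products and that the nodes are uniform. □

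### 6.2 Minima without traps

To exclude local minima on the boundary, we push them inside by a small perturbation and then bound them using Th.4. The first step compares terms of order $t\log(1/t)$, as Yedidia et al. (2005) did for the Bethe free energy.

**Theorem 8** Fix a complete deletion and any model. Let $\Psi$ be a smooth function of the beliefs, and put $F_\tau=F+\Psi+\tau\sum_{e\in Q}I_e$. For $0\le\tau<1$, every local minimum of $F_\tau$ has positive node beliefs. For $0<\tau<1$, all its beliefs are positive.

**Proof:** Write $H-\tau\sum_QI_e=\sum_Rc^\tau_RH_R$, and let $Z_R$ be the set of zeros of $b_R$. Along a polynomial path of consistent beliefs leaving $b$ with velocity $\gamma$, the function $F_\tau$ changes by

$$-\Lambda(\gamma)\,t\log(1/t)+O(t),\qquad \Lambda(\gamma)=\sum_Rc_R^\tau\,\gamma_R(Z_R).$$

Both $\Lambda$ and the set of feasible directions depend on $b$ only through its zeros. At a local minimum, no feasible direction has $\Lambda>0$.

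If $b_i(a)=0$, move toward the beliefs obtained by overwriting $x_i$ with $a$ in every region. This gives $\Lambda=\sum_{R\ni i}c_R^\tau=1$, proving the first claim.

Now suppose that the node beliefs are positive but $b$ has a zero. Follow the path of Th.7 until all beliefs are products, and hence positive. A Markov distribution on a forest is supported on all configurations allowed by its edges, so supports never shrink on the way.

Consider the first stage that enlarges a support. It starts with the same zeros as $b$, so its initial velocity $\gamma$ is feasible at $b$. The supports of the relaxed blocks are determined by the other supports, so one of the linearly moving beliefs gains support. If a key gains support, so do the loops containing it.

By (9), a Peel stage has $\Lambda=\gamma_f(Z_f)>0$. A Cut stage has

$$\Lambda=\sum_{f\in B_k}\big[\gamma_f(Z_f)-(1-\tau)\gamma_{e(f)}(Z_{e(f)})\big]\ge\tau\sum_{f\in B_k}\gamma_f(Z_f)>0.$$

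The stage that moves the remaining edges has $\Lambda=\sum_{e\text{ not a key}}\gamma_e(Z_e)>0$. In each case $b$ is not a local minimum. □

**Theorem 9** If there is no trap and the strength is small enough, then every local minimum of $F$ is the set of beliefs at a fixed point of GBP with finite messages.

**Proof:** Fix a deletion with braced Cuts. Let the strength be at most $J>0$, where $2J$ is below the $\epsilon$ that Th.4 provides for $\eta=1$. Let $b^*$ be a local minimum, and let $\Psi$ be the squared Euclidean distance from $b^*$ in the edge and node beliefs. Since $F$ is strictly convex in the loop beliefs when the others are fixed, $b^*$ is a strict local minimum of $F+\Psi$. So $F_\tau$ has local minima $b^\tau\to b^*$ as $\tau\downarrow0$. By Th.8 they are positive, and hence stationary.

At such a point, varying $b_f$ with its edge marginals fixed shows that $\log b_f$ is a sum of edge terms. Write

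$$\log b_f=\sum_{e\in f}\lambda_{fe}+\sum_{i\in f}A_{fi},\qquad \log b_e=\lambda_e+\sum_{i\in e}A_{ei},\qquad\log b_i=A_i,$$

where the $\lambda$'s are interactions. Next add an interaction to $b_e$ and, multiplied by uniform distributions on the other variables, to each loop on $e$. This preserves consistency, and stationarity gives

$$\sum_{f\ni e}\lambda_{fe}+(c_e+\tau_e)\lambda_e=\tilde\theta_e.$$

Here $\tilde\theta_e$ is the interaction part of $\theta_e-2(b_e^\tau-b_e^*)$, which has strength at most $2J$ for small $\tau$. In terms of $w_{fe}=\lambda_e-\lambda_{fe}$,

$$(1+\tau_e)\lambda_e=\tilde\theta_e+\sum_{g\ni e}w_{ge},\qquad (1+\tau_e)\lambda_{fe}=\tilde\theta_e+\sum_{g\ni e,\,g\ne f}w_{ge}-\tau_ew_{fe}.\tag{10}$$

By consistency, $w_{fe}$ is the interaction part of the logarithm of the matrix product along $f\setminus e$. So $u_{fe}=\|w_{fe}\|$ satisfies $u\le T(u)$, with inputs (7) and with $2J$ in place of $J$. Applying Th.4 to the constant sequence gives $u\le1$.

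All the $\lambda$'s are thus bounded independently of $\tau$. It follows that $b^\tau_R\ge c\prod_{i\in R}b_i^\tau$ for a constant $c>0$. The same holds for $b^*$, whose node beliefs are positive by Th.8. Hence $b^*$ is itself positive and stationary.

At $b^*$, equation (10) holds with $\tau=0$ and $\tilde\theta_e=\theta_e$, so the interactions are those of (3). Perturbing all regions containing $i$ by a zero-sum function of $x_i$, again multiplied by uniform distributions, gives

$$\sum_{f\ni i}A_{fi}+\sum_{e\ni i}c_eA_{ei}+c_iA_i=\theta_i.$$

Define $r$ and $s$ by the last two equations in (8). The identity above then becomes the first equation in (8). So $b^*$ has the form (3), and its consistency gives $\Delta=0$. □

A global minimum always exists. By (b) and Th.9, every local minimum equals the limit of GBP. This proves (a) ⇒ (c) and the last sentence of Th.1.

### 6.3 Minima created by a trap

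Making all variables of a trap equal need not give a local minimum, because the free energy may then fall as their common marginal becomes biased. We prevent this by inserting shifts of $\mathbb Z_q$ on the edges.

**Theorem 10** Suppose there is a trap and $J>0$, or a deep trap and $J\ge0$. Then there is a model of strength $J$, with $\theta_i=0$ and $0\le\theta_e\le2J$, whose free energy has a local minimum $b^\circ$ with zeros. Every continuous path from $b^\circ$ to positive beliefs rises above $F(b^\circ)$.

**Proof:** *Enlarging the trap.* For $A\subseteq E$, let $\nu(A)$ be the number of loops inside $A$ minus $|A|$. Among the sets containing the edges of the given trap $S_0$, choose an inclusion-minimal maximizer $A$ of $\nu$. Let $S$ be the set of loops inside $A$.

Each added edge lies on at least two loops of $S$, since otherwise it could be removed without lowering $\nu$. A seam of $S$ is either a seam of $S_0$, or an added edge joining two added loops. Seams of the second kind form no ring, since removing them would remove equally many edges and loops. So $S$ is a trap, and it is deep if $S_0$ is.

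Let $A_t=A\cup\{e:I_e>t\}$. By (2), all consistent beliefs satisfy

$$\sum_{f\notin S}K_f-\sum_{e\notin A}I_e\le\sum_{f\notin S}\min_{e\in f\setminus A}I_e-\sum_{e\notin A}I_e=\int_0^\infty[\nu(A_t)-\nu(A)]\,dt\le0.\tag{11}$$

*Choosing the model.* Orient the edges. On each $e=(i,j)\in A$ we impose a constraint $x_j-x_i=\sigma_e$, where $\sigma$ has zero signed sum around every loop of $S$. For each connected component of $A$, let $\chi$ be its number of nodes, minus edges, plus loops. If $\chi\ge1$, take $\sigma=0$ there.

If $\chi\le0$, there are more edges outside a spanning tree than there are loops. The loop equations then have a nonzero integer solution supported on these edges, with greatest common divisor one. Let $\sigma$ be its reduction modulo $q$. The signed sums of $\sigma$ around the cycles of the component now generate $\mathbb Z_q$.

Put $\theta_e=2J[x_j-x_i=\sigma_e]$ on $A$, and $\theta_e=0$ elsewhere. Let $F_S$ be the free energy of the loop-graph formed by $S$, $A$ and their nodes. Let $b^*$ make each of its regions uniform on the $q$ configurations satisfying the constraints. By (1) and (11),

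$$F(b)\ge F_S(b)-n_0\log q,\tag{12}$$

where $n_0$ is the number of nodes outside $A$.

We extend $b^*$ so that (12) is an equality. While some loop has exactly one unconstrained edge, give that edge the constraint implied by the loop. By maximality of $\nu(A)$, each such step completes exactly one loop. At the end, let $b^\circ$ make each region uniform subject to the constraints on its own edges. An incomplete loop has at least two unconstrained edges, so its marginals on them are uniform and $K_f=0$. Each completed loop contributes $\log q$ to the left side of (11), which its new edge cancels. Thus $b^\circ$ is consistent and attains equality in (12).

Both claims of the theorem now follow if $b^*$ is a *strict* local minimum of $F_S$.

*Expansion at $b^*$.* It suffices to treat one component. From here on, $c_R$ and $d_e$ refer to that component of $S$, so that $\sum_Rc_R=\chi$. Call a configuration of a region a *defect* if it violates a constraint. Let $m_R$ be the restriction of $b_R$ to the defects, let $M_R$ be its total mass, and put $M=\sum_eM_e$. A defect of a loop violates at least two edges, so

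$$M_f\le\tfrac12\sum_{e\in f}M_e.\tag{13}$$

Fix a node, and let $\xi$ be the divergence of its belief $\pi$ from uniform. Conditioned on having no defect, each $b_R$ is a cyclic shift of $\pi$ up to $O(M)$. The divergence from uniform has zero gradient at uniform, so as $b\to b^*$,

$$H_R=\log q-\xi+\sum_x\psi(m_R(x))+o(M),\qquad\psi(m)=m(1-\log(qm)).$$

Therefore

$$F_S(b)-F_S(b^*)=\chi\xi-\Phi(m)+2JM+o(M),\qquad\Phi(m)=\sum_Rc_R\sum_x\psi(m_R(x)).\tag{14}$$

If $\chi\le0$, then $\pi$ is within $O(M)$ of all its shifts, so $\xi=O(M^2)$. In every case $\chi\xi\ge-o(M)$. If $M=0$ and $b\ne b^*$, then $\chi\ge1$ and the difference is $\chi\xi>0$.

Suppose then that $b\to b^*$ along a sequence with $M>0$ and $F_S(b)\le F_S(b^*)$. Pass to a subsequence with $m/M\to\bar m$. By the definition of $\psi$ and by (13),

$$\frac{\Phi(m)}M=\Phi\Big(\frac mM\Big)+\log\frac1M\sum_Rc_R\frac{M_R}M\le\Phi\Big(\frac mM\Big)-\log\frac1M\sum_e\Big(\frac{d_e}2-1\Big)\frac{M_e}M.$$

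If $\bar m$ has mass on an edge with $d_e\ge3$, this tends to $-\infty$, contradicting (14).

Otherwise the edges carrying mass are seams. Since each defect of a loop violates at least two edges, they form a nonempty subgraph of $\Gamma(S)$ without leaves. This is impossible in a deep trap. In any other trap it is a union of disjoint rings. A defect of a loop on such a ring that has mass under $\bar m$ violates exactly the two ring edges, and is determined by its values on either one. The contributions to $\Phi(\bar m)$ of the loops ($c_f=1$) and seams ($c_e=-1$) therefore cancel in pairs. So $\limsup\Phi(m)/M\le0$, and since $J>0$ this again contradicts (14). □

Th.7 and Th.10 prove Th.2. To finish Th.1 we need a second local minimum in the models of Th.10. At uniform beliefs, the quadratic part of $-H_R$ is half the mean square of the perturbation of the density of $b_R$ with respect to uniform. Split that perturbation into orthogonal components indexed by sets of variables. A node or edge component is shared by regions whose counting numbers sum to one, and every other component belongs to a single loop. So the uniform beliefs are a nondegenerate local minimum at $\theta=0$, and a positive local minimum persists for small $J$. This proves (c) ⇒ (a).

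## 7 COUNTING NUMBERS

A loop-graph has $\sum_Rc_R=|\mathcal L|-|E|+|V|$. On a connected graph, non-singularity limits this sum to one (Welling et al., 2005). The new conditions allow it to grow linearly.

**Theorem 11** Let $G$ be connected with $|V|\ge4$. If there is no trap, then $\sum_Rc_R\le|V|/2$. If there is no deep trap, then $\sum_Rc_R\le|V|-2$. The first bound is attained for every even $|V|$, and the second for every $|V|$.

**Proof:** We may assume there is a loop. Without traps, all loops can be deleted by Peels and by removing whole components of the seam graph that have at least two rings. Restore them in reverse order, and track the graph formed by their edges. At each step, let $y$ be the increase in its rank (nodes minus components). Let $x$ be the number of restored loops minus the increase in the dimension of its cycle space.

A Peel has $x\le0$. A component with $k$ loops brings at least $k+1$ seams, all new edges, so $x\le y-1$. Every nonempty proper subset of these loops covers some seam exactly once. Hence any $k-1$ of them are independent over $\mathbb Z_2$ modulo the old cycles, and $x\le1$. Thus $2x\le y$ at every step.

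At the first step $2x\le y-1$, since one loop has rank at least two and a component has rank at least three. Summing gives $2\sum x\le|V|-2$. So $\sum_Rc_R\le1+\sum x\le|V|/2$. Equality holds for copies of $K_4$ sharing one edge, with all triangles as loops.

Without deep traps, the blocks of a deletion have $|\mathcal L|$ distinct keys in total. The last block has at least two further edges. This is clear for a Peel. A ring with only one further edge would contain distinct triangles sharing two edges, which is impossible. So $|\mathcal L|\le|E|-2$. For equality, start with a triangle and repeatedly join a new node to an existing triangle, taking all triangles as loops. Each step adds a ring of three loops. □

## 8 EXAMPLES

Table 1 classifies some standard choices of loops. Periodic lattices have period at least three, and the open cubic lattice has $n\ge2$ cubes per side. In the last row every edge lies on at least three loops, so there are no seams. The two middle rows are treated below.

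| Loops | No stopping set | No trap | No deep trap |
|---|---|---|---|
| Squares of an open planar grid | yes | yes | yes |
| Squares of a periodic planar grid; triangles of $K_4$ | no | yes | yes |
| Squares of an open cubic lattice | no | no | yes |
| Squares of a periodic cubic lattice; triangles of $K_n$, $n\ge5$ | no | no | no |

Table 1: The three conditions are distinct.

For tilings of surfaces, the admissible strength does not deteriorate with the size of the graph.

**Theorem 12** If every edge lies on at most two loops, then there is no trap. Moreover, the $J$ in Th.1(b) can be chosen to depend only on $q$, $\alpha$, the largest degree and the longest loop.

**Proof:** In a stopping set every edge is a seam, so the seam graph has minimum degree at least three. Each component therefore has several rings.

By (6), the largest strength $u$ satisfies (5) with the scalar map $T(u)=\operatorname{artanh}\tanh^2(J+u)$, that is, $e^{2T(u)}=\cosh(2J+2u)$. If $e^{2J}<2$, then $T(u)<u$ for all $u$ above

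$$u^*=-\tfrac14\log\big(1-(e^{2J}-1)^2\big).$$

So $\limsup u(t)\le u^*$. It suffices that $J$ and $u^*$ be below the $\eta$ of Th.5. □

In three dimensions some squares must be left out, and we can say how many.

**Theorem 13** In the open cubic lattice with $n\ge2$ cubes per side, the set of all squares is a trap but contains no deep trap. Omitting the horizontal squares at odd heights leaves no trap. This keeps a fraction $5/6+o(1)$ of the squares as $n\to\infty$, which is asymptotically the largest possible fraction.

**Proof:** Every edge lies on at least two squares, and the seams are the edges along the twelve edges of the box. Each square has at most two seams, so the set of all squares is a trap.

Let $S$ be any stopping set, and let $(x,y,z)$ be its lexicographically largest node. Only the three squares spanned by negative directions can belong to $S$ at this node. Each of their three edges at the node lies on two of them. So all three squares belong to $S$, and they form a ring. Thus $S$ is not a deep trap.

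After the omission, the horizontal square in this ring forces $z$ to be even. At $(x,y,z-1)$, only the four vertical squares that avoid the positive $x$ and $y$ directions can belong to $S$. The upper two are in the first ring, and the stopping condition forces the other two. These four form a second ring in the same component, so $S$ is not a trap.

The lattice has $(1+o(1))n^3$ nodes, and $(3+o(1))n^3$ edges and squares. The construction keeps $(5/2+o(1))n^3$ squares. By Th.11, no set without traps has more than $|E|-|V|/2=(5/2+o(1))n^3$. □

By comparison, a non-singular choice has at most $|E|-|V|+1$ squares, a fraction $2/3+o(1)$.

## 9 DISCUSSION

Singular loop-graphs fall into three classes. Those without traps keep the guarantee that belief propagation offers at weak interactions. Those with traps, but no deep ones, have no barriers with uniform factors, yet acquire a second local minimum under arbitrarily weak factors. Those with deep traps can freeze with no interactions at all.

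These results concern convergence and uniqueness, and do not bound the error of the approximation. For instance, Welling et al. (2005) found that adding one triangle to a star construction on a complete graph increased the error, although the resulting loop-graph has no trap. The failures of message passing at weak interactions also require strong initial messages. By Th.5, uniform initial messages lead to convergence on every loop-graph when the interactions are weak enough.

Several questions are left open. Does a deep trap always produce a second *positive* stationary point with uniform factors? Which traps that are not deep can capture GBP when the factors are exactly uniform? And what replaces the seam graph when regions overlap in more than two variables?
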